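\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Stability of Topological Time Series Features\\ via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the stability theorem of Kim, Kim and Rinaldo for the persistence landscapes of a noisy time series after delay embedding and principal component analysis (PCA). The proof compares pairwise distances, using the least squares property of PCA and the Pythagorean theorem in place of eigenvector perturbation theory. It needs no additional hypothesis and gives a smaller bound, in which the cost of PCA is quadratic in the noise. The original theorem asserts the same bound for silhouettes. We show that this assertion is false for every weight exponent, and we prove a corrected version.
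\end{abstract}

\noindent{\it Keywords:} persistence landscapes, silhouettes, delay embedding, principal components, stability

\section{Introduction}

Recurring behavior in a time series shows up in the shape of the curve traced by its sliding windows. In practice this curve is seen only at finitely many times, through noise, and in a space of high dimension. A useful description of its shape has to tolerate both the errors of observation and a reduction of dimension.

\textit{Topological data analysis} supplies such descriptions. Kim, Kim and Rinaldo \cite{KKR} project the observed windows onto their leading principal components, and summarize the persistent homology of the result by landscapes \cite{Bubenik} or silhouettes \cite{CFLRW}. Their main theorem \cite[Theorem 6]{KKR} bounds the distance between these summaries and those of the noiseless curve. This paper is about its proof.

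\textbf{Related Work.}
The only earlier proof we know is the one in \cite{KKR}, which estimates how far PCA moves each point. It expands the difference of two Gram matrices, applies the Davis--Kahan theorem of \cite{YWS}, and passes between principal subspaces of different dimensions. It then invokes the stability theorems for diagrams and for landscapes. This route requires a bound on the norms of the windows. The bound used there, $\sqrt m L_fT$ in the notation below, does not follow from the hypotheses, as one sees by adding a large constant to the signal.

We instead estimate how much PCA shortens each chord. The individual ingredients are known. Our first step bounds the part of the signal discarded by PCA by twice the noise. This step and the resulting bound on angles are, in a stronger form, Theorems 2 and 5 of Luo, Han and Zhang \cite{LHZ}, and we reprove the easy case that we need. Distances after PCA have been studied for nearest neighbor search \cite{AAKK,KSW}, and the effect of spectral dimension reduction on persistence is studied in \cite{MKG,KT}. The passage from distances to landscapes combines arguments of Chazal, de Silva and Oudot \cite{CSO} and Bubenik \cite{Bubenik}.

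For silhouettes, stability in the $1$-Wasserstein distance is due to Kim and Lee \cite{KL} and Souto and Diamantis \cite{SD}. The latter point out that many short bars can carry substantial weight while lying close to the diagonal. Our counterexamples realize this effect under the hypotheses of \cite{KKR}.

\textbf{Contributions.}
(1) We prove the landscape inequality of \cite{KKR} in full, with a smaller bound. The proof uses neither the Davis--Kahan theorem nor the stability theorem for diagrams, and it needs no bound on the size of the signal.
(2) We show that the silhouette inequality of \cite{KKR} is false, even up to a constant factor. That half of the theorem therefore cannot be proved as stated.
(3) We prove a silhouette bound that accounts for the number of bars.

\section{Topological Data Analysis}
\label{sec:tda}

This section fixes notation. Homology is taken over a field, in an arbitrary fixed degree $k$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The sets $A,A'$ are nonempty bounded subsets of Euclidean spaces.

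\subsection{Rips complexes and correspondences}

The \emph{Rips complex} $R_A(r)$ consists of the finite sets $\sigma\subset A$ such that $\|a-\tilde a\|<2r$ for all $a,\tilde a\in\sigma$. For $r\le r'$, let $\rho_A(r,r')$ be the rank of the map $H_kR_A(r)\to H_kR_A(r')$ induced by inclusion. We denote the persistence diagram of this filtration by $Dgm(A)$, and the bottleneck distance by $d_B$.

A \emph{correspondence} is a set $C\subset A\times A'$ that projects onto both factors. Its \emph{distortion} is the supremum of $\big|\|a-\tilde a\|-\|a'-\tilde a'\|\big|$ over $(a,a'),(\tilde a,\tilde a')\in C$.

\subsection{Landscapes and Silhouettes}

\textbf{Landscapes.}
A point $p=(b,d)$ of a diagram defines the \emph{tent} $\Lambda_p(t)=\max\{0,\min\{t-b,d-t\}\}$. The $j$-th \emph{landscape} $\lambda_{j,A}(t)$ is the $j$-th largest value of $\Lambda_p(t)$ over $p\in Dgm(A)$. Equivalently, as originally defined in \cite{Bubenik},
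\begin{equation}\label{eq:landscape}
\lambda_{j,A}(t)=\sup\{s>0:\rho_A(t-s,t+s)\ge j\},\qquad \sup\emptyset=0.
\end{equation}

\textbf{Silhouettes.}
For $0<q<\infty$, the \emph{silhouette} of a finite nonempty diagram with finite death times is
\[
\phi^{(q)}(t)=\frac{\sum_{p=(b,d)}(d-b)^q\Lambda_p(t)}{\sum_{p=(b,d)}(d-b)^q}.
\]
An infinite bar is handled by capping all coordinates at a level $d_{max}$, which does not increase bottleneck distances.

We use the following standard fact.

\begin{lemma}\label{lem:standard}
Suppose that $A$ and $A'$ admit a correspondence of distortion at most $2\beta$. Then
\textup{(a)} $\|\lambda_{j,A}-\lambda_{j,A'}\|_\infty\le\beta$ for every $j$, and
\textup{(b)} $d_B(Dgm(A),Dgm(A'))\le\beta$.
\end{lemma}

Appendix \ref{app:background} contains the direct proof of (a). Part (b) is \cite[Theorem 5.2]{CSO}, with the filtration indexed by radius. It is not needed for landscapes.

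\section{Distance preservation under PCA}
\label{sec:pca}

We identify a list of points $X_1,\dots,X_n\in\R^m$ with the matrix $X$ having these rows. As in the proofs of \cite{KKR}, the \emph{outcome of PCA} is, up to isometry, $X^l=\{\Pi X_1,\dots,\Pi X_n\}$. Here $\Pi$ is the orthogonal projection onto the span of $l$ leading eigenvectors of $X^\top X$, with ties broken arbitrarily. We need only the \emph{least squares property}: among all $l$-dimensional linear subspaces, the range of $\Pi$ minimizes the sum of the squared distances to the $X_i$.

\begin{prop}\label{prop:pca}
Let $Y_1,\dots,Y_n$ lie in an $l$-dimensional linear subspace of $\R^m$, and let $\mu$ be the smallest positive eigenvalue of $\frac1nY^\top Y$. If $\|X_i-Y_i\|\le\delta$ for all $i$, then for all $i,j$,
\begin{equation}\label{eq:pca}
\Big|\,\|\Pi X_i-\Pi X_j\|-\|Y_i-Y_j\|\,\Big|\le 2\delta+\frac{4\delta^2}{\mu}\|Y_i-Y_j\|.
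\end{equation}
\end{prop}

The proof is in Appendix \ref{app:pca}. The idea is that the PCA subspace fits the data at least as well as the true subspace does, so it also fits the signal. Every chord of the signal then makes a small angle with it, and projecting at a small angle changes length only to second order.

\section{The Featurization Method}
\label{sec:method}

We now recall the construction of \cite{KKR}. A signal $f:[0,T]\to\R$ is corrupted by noise $\epsilon:[0,T]\to\R$, and $f+\epsilon$ is observed at $N\ge2$ equally spaced times $0,h,\dots,T$. Fix dimensions $l\le m$ and a delay $\tau$ that is a multiple of $h$, with $(m-1)\tau\le T$. The \emph{sliding window map} is
\[
SW_{m,\tau}f(t)=\big[f(t-(m-1)\tau),\dots,f(t-\tau),f(t)\big]^\top .
\]
It is defined for $t\in I=[(m-1)\tau,T]$, and its image $\X$ is the \emph{Takens embedding} of $f$. Let $t_1<\dots<t_n$ be the sampling times in $I$. The clean and the observed windows are
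\[
Y_i=SW_{m,\tau}f(t_i),\qquad X_i=SW_{m,\tau}(f+\epsilon)(t_i).
\]
The method applies PCA to $X$ and returns the landscapes $\lambda_{j,X}$ or the silhouette $\phi^{(q)}_X$ of $D_X=Dgm(X^l)$. The targets are the corresponding summaries $\lambda_{j,f}$ and $\phi^{(q)}_f$ of $D_f=Dgm(\X)$.

\section{Stability Analysis}
\label{sec:stability}

The hypotheses of \cite{KKR} are as follows, where our $\mu$ is their $\lambda_{\tilde l}$.
\begin{itemize}
\item[(H)] The signal $f$ is $L_f$-Lipschitz, the windows $Y_1,\dots,Y_n$ lie in an $l$-dimensional linear subspace, and $\mu$ is the smallest positive eigenvalue of $\frac1nY^\top Y$.
\end{itemize}
Under (H), their theorem asserts that $\|\lambda_{j,X}-\lambda_{j,f}\|_\infty$ and $\|\phi^{(q)}_X-\phi^{(q)}_f\|_\infty$ are at most
\[
B=\sqrt m\|\epsilon\|_\infty+\frac{2m^{3/2}L_fT\|\epsilon\|_\infty(2L_fT+\|\epsilon\|_\infty)}{\mu}+\frac{\sqrt mL_fT}{N}.
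\]
We work with
\begin{equation}\label{eq:beta}
\beta=\sqrt m\|\epsilon\|_\infty+\frac{2m^{3/2}L_fT\|\epsilon\|_\infty^2}{\mu}+\frac{\sqrt mL_fh}{2}.
\end{equation}
Since $h=T/(N-1)\le 2T/N$, we have $\beta\le B$ term by term.

\begin{prop}\label{prop:corr}
Under \textup{(H)}, the sets $\X$ and $X^l$ admit a correspondence of distortion at most $2\beta$.
\end{prop}

This gives the landscape inequality of \cite[Theorem 6]{KKR}, together with the diagram inequality of \cite[Proposition 5.1]{KKR}.

\begin{theorem}\label{thm:main}
Under \textup{(H)}, in every homological degree and for every $j\ge1$,
\[
\|\lambda_{j,X}-\lambda_{j,f}\|_\infty\le\beta\le B
\qquad\text{and}\qquad
d_B(D_X,D_f)\le\beta\le B .
\]
\end{theorem}

Both statements are proved in Appendix \ref{app:stability}. The three terms of \eqref{eq:beta} account for the noise, the projection and the sampling. The eigenvalue $\mu$ enters only through the term that is quadratic in the noise.

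\begin{remark}
In places, \cite{KKR} numbers the samples from $0$ to $N$. On that reading $h=T/N$, and the eigenvalue in $B$ is $\frac{n}{n-1}\mu\le2\mu$. The bound $B$ follows in this case too. If $\|\epsilon\|_\infty\le2L_fT$, then $\beta\le B$ still holds term by term. Otherwise $\|Y_i-Y_j\|\le\delta:=\sqrt m\|\epsilon\|_\infty$ for all $i,j$. Since $0\le\|\Pi X_i-\Pi X_j\|\le\|Y_i-Y_j\|+2\delta$, the left side of \eqref{eq:pca} is then at most $2\delta$, and the proof gives \eqref{eq:beta} without its middle term.
\end{remark}

\section{Counterexamples for Silhouettes}
\label{sec:silhouette}

The silhouette inequality is deduced in \cite{KKR} from the fact that a silhouette is a weighted sum of tents. However, the weights also change with the diagram.

\textbf{A noiseless example.}
Take $f(t)=t$ on $[0,1]$, with $\epsilon=0$, $m=l=1$, degree $0$ and $d_{max}=1$. Then $D_f=\{(0,1)\}$, while $D_X$ has in addition $N-1$ copies of $(0,h/2)$, of total length $1/2$. Hence $\phi_f^{(1)}(1/2)=1/2$ and $\phi_X^{(1)}(1/2)=1/3$. Since $B=1/N$, the inequality fails for all $N\ge7$.

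\textbf{Arbitrary exponents.}
The failure is not due to the choice $q=1$ or to the treatment of infinite bars.

\begin{prop}\label{prop:counter}
Let $q>0$ and $m\ge l>\max\{q,2\}$. There are a fixed signal and delay, and a sequence of sample sizes and noises satisfying \textup{(H)}, along which $B\to0$ while, in degree $1$,
\[
\|\phi^{(q)}_X-\phi^{(q)}_f\|_\infty\to\sqrt3/4 .
\]
\end{prop}

\textbf{A corrected bound.}
Stability does hold when the number of bars is controlled.

\begin{prop}\label{prop:repair}
Assume \textup{(H)}. Suppose that $D_X$ and $D_f$, capped if necessary, are finite and nonempty. Let $M$ be their total number of points and $H$ the height of their tallest tent. Then
\[
\|\phi^{(q)}_X-\phi^{(q)}_f\|_\infty\le
\begin{cases}
(1+qM)\beta, & q\ge1,\\
\beta+MH^{1-q}\beta^q, & 0<q<1.
\end{cases}
\]
\end{prop}

For $q\ge1$, a similar estimate with the factor $(1+2q)M$ follows from Theorem \ref{thm:main} and the Wasserstein bound of \cite[Theorem 11]{SD}. Appendix \ref{app:silhouette} proves both propositions.

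\section{Conclusion}

Rips complexes depend only on pairwise distances, and the least squares property controls the effect of PCA on these distances directly. This is enough to prove the landscape and diagram bounds of \cite{KKR} in a sharper form. Silhouettes do not satisfy the same bound, because arbitrarily small noise can create enough short bars to outweigh the signal.

\appendix
\section*{\centerline{APPENDIX}}

\section{Background for Landscapes and PCA}
\label{app:background}

For completeness, we include the usual proofs of the two standard facts on which the landscape bound rests.

\begin{proof}[Proof of Lemma \ref{lem:standard}(a), following \cite{CSO,Bubenik}]
Choose maps $g:A\to A'$ and $g':A'\to A$ that send each point to a partner in the correspondence. For $r\le r'$ they give simplicial maps
\[
R_A(r-\beta)\xrightarrow{\ g\ }R_{A'}(r)\subset R_{A'}(r')\xrightarrow{\ g'\ }R_A(r'+\beta).
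\]
If $\sigma\in R_A(r-\beta)$, then every vertex of $\sigma\cup g'g(\sigma)$ has a partner in the simplex $g(\sigma)$, so $\sigma\cup g'g(\sigma)\in R_A(r'+\beta)$. Thus the composite is contiguous to the inclusion and induces the same map on homology. Hence $\rho_A(r-\beta,r'+\beta)\le\rho_{A'}(r,r')$, and \eqref{eq:landscape} gives $\lambda_{j,A}\le\lambda_{j,A'}+\beta$. Now exchange $A$ and $A'$.
\end{proof}

\begin{proof}[Proof of the least squares property]
Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $X^\top X$, with eigenvalues $\nu_1\ge\dots\ge\nu_m$. For an orthogonal projection $P$ of rank $l$,
\[
\|X-XP\|_F^2=\sum_i\nu_i\big(1-\|Pv_i\|^2\big).
\]
The numbers $\|Pv_i\|^2$ lie in $[0,1]$ and sum to $l$, so the right side is smallest when the first $l$ of them equal $1$.
\end{proof}

\section{Proofs of Section \ref{sec:pca}}
\label{app:pca}

\begin{proof}[Proof of Proposition \ref{prop:pca}]
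Put $Q=Id-\Pi$. Each $X_i$ is within $\delta$ of the subspace containing the $Y_i$, so the least squares property gives $\|XQ\|_F\le\sqrt n\,\delta$. Therefore
\[
\|YQ\|_F\le\|XQ\|_F+\|Y-X\|_F\le2\sqrt n\,\delta .
\]
Let $u$ be a unit vector in the span of the $Y_i$. This span is the range of $Y^\top Y$, so $n\mu\,uu^\top\preceq Y^\top Y$ in the positive semidefinite order. By the Pythagorean theorem,
\[
0\le1-\|\Pi u\|\le1-\|\Pi u\|^2=\|Qu\|^2=\tr(Quu^\top Q)\le\frac{\|YQ\|_F^2}{n\mu}\le\frac{4\delta^2}{\mu}.
\]
By scaling, $\|\Pi(Y_i-Y_j)\|$ differs from $\|Y_i-Y_j\|$ by at most $\frac{4\delta^2}{\mu}\|Y_i-Y_j\|$. It differs from $\|\Pi(X_i-X_j)\|$ by at most $2\delta$, because $\Pi$ is a contraction.
\end{proof}

\section{Proofs of Section \ref{sec:stability}}
\label{app:stability}

\begin{proof}[Proof of Proposition \ref{prop:corr}]
Pair $SW_{m,\tau}f(t)$ with $\Pi X_i$ whenever $t\in I$ and $|t-t_i|\le h/2$. This is a correspondence. The map $SW_{m,\tau}f$ is $\sqrt mL_f$-Lipschitz, so $\|SW_{m,\tau}f(t)-Y_i\|\le\sqrt mL_fh/2$ for each such pair, and $\|Y_i-Y_j\|\le\sqrt mL_fT$ for all $i,j$. By Proposition \ref{prop:pca} with $\delta=\sqrt m\|\epsilon\|_\infty$, the distortion is at most
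\[
2\delta+\frac{4\delta^2}{\mu}\sqrt mL_fT+\sqrt mL_fh=2\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:standard} to this correspondence.
\end{proof}

\section{Proofs of Section \ref{sec:silhouette}}
\label{app:silhouette}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
\emph{The signal.} Let $\tau=2$ and $T=2m-1$. For $s\in[0,1]$ set $f(s)=\sin2\pi s$ and $f(2+s)=1-\cos2\pi s$, and let $f=0$ elsewhere. Then $f$ is $2\pi$-Lipschitz, and
\[
SW_{m,\tau}f(2m-2+s)=[\sin2\pi s,\ 1-\cos2\pi s,\ 0,\dots,0]^\top,\qquad s\in[0,1].
\]
So $\X$ is a unit circle through the origin. By \cite[Theorem 7.4]{AA}, expressed in the Euclidean metric, $R_\X(r)$ is homotopy equivalent to a circle for $0<r\le\sqrt3/2$, the inclusions in this range are homotopy equivalences, and $H_1R_\X(r)=0$ for larger $r$. Thus $D_f=\{(0,\sqrt3/2)\}$, which gives $\|\phi_f^{(q)}\|_\infty=\sqrt3/4$ and $\lambda_{2,f}=0$.

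For an integer $K\ge3$, sample with step $h=K^{-l-1}$, and let $K\to\infty$. The matrix $\frac1nY^\top Y$ has rank at most $2$ and converges, by Riemann sums, to $\mathrm{diag}(\frac12,\frac32,0,\dots,0)$. Hence (H) holds and $\mu\to\frac12$.

\emph{The noise.} The columns of $X$ are sampled from the disjoint intervals $[0,1],[2,3],\dots$, so the noise can be chosen separately in every entry of $X$. Put $\eta=1/\log K$. Choose $\epsilon$ to move the first $K^l$ windows bijectively onto the grid
\[
G=\{\eta(1+a/K):a=0,\dots,K-1\}^l\times\{0\}^{m-l},
\]
and let $\epsilon=0$ at all other times. Before the move these windows have norm at most $2\pi K^lh=2\pi/K$. Therefore $\|\epsilon\|_\infty\le2\eta+2\pi/K\to0$, and so $B\to0$. All the $X_i$ lie in $\R^l\times\{0\}^{m-l}$, so PCA leaves them fixed.

\emph{The short bars.} The third coordinate is at least $\eta$ on $G$ and vanishes on the other windows. Hence, throughout the range $\eta/K<2r\le\sqrt2\,\eta/K$, one connected component of $R_X(r)$ is exactly the nearest neighbor graph of $G$, which has no triangles. As $l,K\ge3$, its first Betti number is
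\[
lK^{l-1}(K-1)-K^l+1\ge K^l .
\]
So $D_X$ has at least $K^l$ points with $d-b\ge(\sqrt2-1)\eta/(2K)\ge\eta/(5K)$. Since $l>q$, the total weight satisfies
\[
W=\sum_{(b,d)\in D_X}(d-b)^q\ge\frac{K^{l-q}}{(5\log K)^q}\to\infty .
\]

\emph{The silhouette.} Theorem \ref{thm:main} gives $\lambda_{2,X}\le\beta$, so at each $t$ at most one tent of $D_X$ exceeds $\beta$. For large $K$ the cloud $X$ has diameter at most $4$, so that tent has weight at most $2^q$ and height at most $1$. Thus $\|\phi_X^{(q)}\|_\infty\le\beta+2^q/W\to0$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
By Theorem \ref{thm:main}, the two diagrams can be matched in at most $M$ pairs, each at $\ell_\infty$ distance at most $\beta$, where diagonal points are allowed. Let $\Lambda_i,\Lambda_i'$ be the tents of the $i$-th pair and $a_i,a_i'$ their heights. Then $\|\Lambda_i-\Lambda_i'\|_\infty\le\beta$, and hence $|a_i-a_i'|\le\beta$.

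The two silhouettes $\phi,\phi'$ are the averages of these tents with weights $w_i=a_i^q$ and $w_i'=(a_i')^q$. By symmetry assume $W:=\sum_i w_i\ge\sum_i w_i'$, so that $W\ge H^q$. Since $\sum_iw_i'(\Lambda_i'-\phi')=0$,
\[
W(\phi-\phi')=\sum_iw_i(\Lambda_i-\Lambda_i')+\sum_i(w_i-w_i')(\Lambda_i'-\phi').
\]
Both $\Lambda_i'$ and $\phi'$ take values in $[0,H]$, so
\[
\|\phi-\phi'\|_\infty\le\beta+H^{1-q}\sum_i|w_i-w_i'|.
\]
Finally, $|w_i-w_i'|$ is at most $qH^{q-1}\beta$ when $q\ge1$, and at most $\beta^q$ when $q<1$.
\end{proof}

\end{document}
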